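\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\oess}{\omega_{\rm ess}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

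\title{Static boundary feedback beyond the limit of stabilizability\\
for multi-dimensional systems with source terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a long interval, a hyperbolic system with source terms can be impossible to stabilize by proportional boundary feedback. We show that the situation is different in space dimension $d\geq 2$. We consider linear symmetric hyperbolic systems of the type found in acoustics and elasticity, on a bounded domain. Sensors and actuators are confined to an arbitrarily small smooth piece of a reflecting boundary. The source term is any bounded matrix whose friction block is scalar near this piece. For every $\omega$ above the essential growth bound, we prove that a static feedback of finite rank can make the growth bound smaller than $\omega$ if and only if the Hautus conditions hold. The feedback can be chosen with arbitrarily small $L^2$ operator norm, and it tolerates small time delays.

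For the example of Bastin and Coron with parameter $M$ on a smooth domain, pointwise dissipative feedback can stabilize exactly when $M^2$ is smaller than the first Dirichlet eigenvalue. With a nonlocal static term of finite rank, the example can be stabilized for every $M$ on every smooth bounded domain in dimension $d\geq2$.
\end{abstract}

\section{Introduction}

In \cite{BC16}, Bastin and Coron gave a $2\times2$ system of balance laws that no proportional boundary feedback stabilizes on a long interval. Its exact critical length was found in \cite{HWZ}, and similar limits for networks in \cite{GG,GHW}. Lyapunov functions with weights give sufficient conditions for stability, see \cite{BC11}. Gugat \cite{G24} introduced hyperbolic weights to enlarge the set of admissible source terms. He also studied how the limit of stabilizability depends on time delay, and gave conditions for instability on long intervals. Beyond the limit, the standard remedy is to measure the full state or to build an observer, as in backstepping \cite{VKC,HWZ}.

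In several space dimensions, pointwise boundary feedback has been studied under Lyapunov inequalities that restrict the source term \cite{HT,YY,Y26}. Static output feedback for systems that are passive, or nearly so, is treated in \cite{CW}. For general unstable systems one uses dynamic controllers, see \cite{FP,XCFS}. The earlier result closest to ours is due to Lasiecka and Triggiani \cite{LT}. They stabilize parabolic equations by a static feedback of the boundary trace, exploiting the freedom to choose profiles on the boundary. Besides rank conditions they need an invertibility condition on the traces of the eigenfunctions, which they examine for spheres and parallelepipeds.

We ask whether the limit of stabilizability is an unavoidable price for using a feedback without memory. In finite dimension the Hautus conditions do not imply stabilizability by static output feedback, as the double integrator shows; see the survey \cite{SADG}. By the example of Bastin and Coron, they do not imply it on an interval either.

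Our main result, Theorem~\ref{main}, is that they do imply it for linear systems of wave type in dimension $d\ge2$, at every rate above the essential growth bound. The feedback measures and acts on a small smooth piece of a reflecting boundary, near which the friction block of the source term is assumed to be scalar. Any finite number of unstable eigenvalues is allowed. If the friction is not constant on that piece and these eigenvalues are geometrically simple, two sensors and two actuators suffice. We know of no earlier result of this kind for hyperbolic systems. Theorem~\ref{example} verifies the hypotheses for the example of Bastin and Coron on smooth domains of any size.

The idea is that the system already contains the memory that a controller needs. Thin boundary layers behave like first order filters. They can be driven and read from the boundary, and they hardly interact with the rest of the solution. We combine this with the classical observation \cite{BP} that a dynamic controller is a static feedback for the plant augmented by such filters. The estimates have to hold uniformly in the frequency, for a semigroup that does not smooth.

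The sections are arranged as follows. Section~\ref{secBC} recalls the example and extends it to domains. Section~\ref{secsys} introduces the class of systems, and Section~\ref{seclayer} the boundary layers. Section~\ref{secmain} contains the main theorem. In Section~\ref{secex} we return to the example, and in Section~\ref{secdelay} we treat time delay.

\section{The example of Bastin and Coron}\label{secBC}

For $M>0$ and $x\in(0,L)$, the system from \cite{BC16} reads
\begin{equation}\label{bc}
(\delta_+)_t+(\delta_+)_x+M\delta_-=0,\qquad
(\delta_-)_t-(\delta_-)_x+M\delta_+=0 .
\end{equation}
In the next statement, necessity is proved in \cite{BC16} and sufficiency in \cite{HWZ}.

\begin{proposition}\label{known}
There is a real $k$ such that \eqref{bc} with $\delta_+(t,0)=k\,\delta_-(t,0)$ and $\delta_-(t,L)=\delta_+(t,L)$ is exponentially stable if and only if $ML<\pi$.
\end{proposition}

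\subsection{The example on an interval: Nonlocal feedback also has a limit}

Our feedback will couple different boundary points. For comparison, we first allow this on the interval:
\begin{equation}\label{matrixgain}
\begin{pmatrix}\delta_+(t,0)\\ \delta_-(t,L)\end{pmatrix}
=\begin{pmatrix}k_{11}&k_{12}\\k_{21}&k_{22}\end{pmatrix}
\begin{pmatrix}\delta_-(t,0)\\ \delta_+(t,L)\end{pmatrix}.
\end{equation}
A solution $e^{st}\delta(x)$ of \eqref{bc} satisfies $\delta(L)=e^{LN(s)}\delta(0)$, where
\[
N(s)=\begin{pmatrix}-s&-M\\M&s\end{pmatrix},\qquad N(s)^2=(s^2-M^2)I .
\]
Thus \eqref{matrixgain} is a linear system for $\delta(0)$. Its determinant $\Xi(s)$ is entire and is real for real $s$. If $e^{LN(s)}$ is replaced by $\diag(w,1/w)$, the determinant becomes $Q(w)/w$, where
\[
Q(w)=(1-k_{12}w)(1-k_{21}w)-k_{11}k_{22}w^2 .
\]
In particular, $\Xi(s+2\pi i n/L)\to e^{sL}Q(e^{-sL})$ locally uniformly as $n\to\infty$.

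If $Q(1)<0$ or $Q(-1)<0$, then $Q$ has a zero with $0<|w|<1$. By Hurwitz's theorem, $\Xi$ has zeros with positive real part. Otherwise, let $ML\ge2\pi$ and put $s_j=\sqrt{M^2-(j\pi/L)^2}$ for $j=1,2$. Then $e^{LN(s_j)}=(-1)^jI$, so
\[
\Xi(s_1)=-Q(-1)\le0\le Q(1)=\Xi(s_2),
\]
and $\Xi$ has a real zero $s\geq0$. We have obtained the following.

\begin{proposition}\label{oned}
If $ML\ge2\pi$, no real gain matrix makes \eqref{bc}, \eqref{matrixgain} exponentially stable.
\end{proposition}

\subsection{The example on a domain}

In the variables $p=\delta_+-\delta_-$ and $q=\delta_++\delta_-$, system \eqref{bc} is the case $d=1$, $a=\mu=M$ of
\begin{equation}\label{ac}
p_t+\dv q=a\,p,\qquad q_t+\nabla p=-\mu\, q\qquad\text{in }\Omega\subset\R^d .
\end{equation}
These are the equations of acoustics with amplification $a$ and friction $\mu$. Let $\nu$ be the outer normal on $\Gamma=\partial\Omega$. The boundary conditions of Proposition~\ref{known} become $p=0$ at $x=L$ and, for $k\ne1$, $q\cdot\nu=\frac{1+k}{1-k}\,p$ at $x=0$.

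The following computation motivates our construction. If $\mu$ is constant and $h$ is harmonic, then $z=\int_\Omega q\cdot\nabla h$ satisfies
\[
z'+\mu z=-\int_\Gamma p\,\partial_\nu h,\qquad z=\int_\Gamma h\,q\cdot\nu-\int_\Omega h\dv q .
\]
So $z$ is the state of a filter that is driven from the boundary. It can also be read from the boundary if the last integral is negligible. On an interval $h$ must be affine. In the plane, each hyperbolic weight $h_\pm$ of \cite{G24} solves $h_\pm''=\psi^2h_\pm$ and gives a harmonic function $h_\pm(x_1)\cos(\psi x_2)$, which concentrates at the boundary for large $\psi$. We will use localized functions with the same behaviour.

\section{Definition and properties of the system}\label{secsys}

Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. For real $n\times m$ matrices $E_1,\dots,E_d$ put
\[
\cL p=\sum_jE_j\partial_jp,\qquad \cL'q=\sum_jE_j^\top\partial_jq,\qquad
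E(\nu)=\sum_j\nu_jE_j,\qquad q_\nu=E(\nu)^\top q .
\]
We consider the symmetric hyperbolic system
\begin{equation}\label{sys}
\begin{pmatrix}p\\q\end{pmatrix}_t+\begin{pmatrix}\cL'q\\ \cL p\end{pmatrix}
=S(x)\begin{pmatrix}p\\q\end{pmatrix},\qquad
S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix},
\end{equation}
with the boundary conditions
\begin{equation}\label{rb}
q_\nu=\kappa\,p\ \text{ on }\Gamma_1,\qquad p=Kq_\nu\ \text{ on }\Gamma_0 .
\end{equation}
Our assumptions are these.
\begin{itemize}
\item[(A1)] Korn's inequality $\|v\|_{H^1}\lesssim\|\cL v\|+\|v\|$ holds on $H^1(\Omega)^m$.
\item[(A2)] The set $\Gamma_0\subset\Gamma$ is relatively open and $\Gamma_1=\Gamma\setminus\Gamma_0$. The matrices $S$ and $\kappa$ are real, measurable and bounded, and $\kappa$ is symmetric and positive semidefinite.
\item[(A3)] The control region $\gamma\subset\Gamma_0$ is nonempty, relatively open, connected and of class $C^\infty$. Near $\gamma$ we have $S_{22}=-\mu(x)I$, where $\mu$ is continuous up to the boundary.
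\end{itemize}
Assumption (A1) holds for the gradient and for the symmetric gradient, which arise in acoustics and elasticity.

Let $U=C_c^\infty(\gamma;\R^m)$, with its elements extended by zero to $\Gamma$. By a \emph{static feedback on $\gamma$} we mean an operator
\begin{equation}\label{K}
Kq_\nu=\sum_{j=1}^\ell b_j\int_\gamma q_\nu\cdot c_j,\qquad b_j,c_j\in U .
\end{equation}
Thus finitely many boundary averages are measured and fed back at the same instant.

We write $\|\cdot\|$ for the norm in $L^2(\Omega)$, and $|\cdot|_0$, $|\cdot|_1$ for the norms in $L^2(\Gamma)$, $H^1(\Gamma)$. The pairing $(f,g)=\int_\Omega f\cdot g$ is bilinear, also for complex functions. The state space is $X=L^2(\Omega)^{m+n}$, and $V=\{v\in H^1(\Omega)^m: v=0\text{ on }\Gamma_0\}$. If $q$ and $\cL'q$ are in $L^2$, the trace $q_\nu$ is defined by $\langle q_\nu,v\rangle=(\cL'q,v)+(q,\cL v)$. This gives the meaning of \eqref{K}. For $u=(p,q)$ and $c\in U$ we set
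\[
C_cu=-\langle q_\nu,c\rangle,\qquad \Theta u=(p,-q).
\]

Let $Z$ be the space of all $u\in X$ with $p\in H^1$, $\cL'q\in L^2$ and $\langle q_\nu,v\rangle=\int_{\Gamma_1}\kappa p\cdot v$ for all $v\in V$. On $Z$ define $\cA^\circ u=(-\cL'q,-\cL p)$ and $\cA=\cA^\circ+S$. The closed loop operator $A_K$ is the restriction of $\cA$ to the states with $p=Kq_\nu$ on $\Gamma_0$. For $K=0$ we call it $A$. A superscript $\circ$ always refers to the case $S=0$.

Let $u,u'\in Z$, and let $p=b$ and $p'=c$ on $\Gamma_0$, with $b,c$ in the complex span of $U$. Integration by parts gives
\begin{align}
\re(\cA^\circ u,\bar u)&\le\re C_{\bar b}u,\label{energy}\\
(\cA^\circ u,\Theta u')-(u,\Theta\cA^\circ u')&=C_cu-C_bu'.\label{green}
\end{align}
The equation $(1-A^\circ)u=(f,g)$ has the solution $u=(p,g-\cL p)$, where $p\in V$ is determined by
\begin{equation}\label{LM}
\cE(p,v):=(p,v)+(\cL p,\cL v)+\int_{\Gamma_1}\kappa p\cdot v=(f,v)+(g,\cL v)\qquad(v\in V).
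\end{equation}
Hence $A^\circ$ generates a contraction semigroup, and $A$ generates a strongly continuous semigroup. By \eqref{green} we have $A^*=\Theta A^\circ\Theta+S^\top$. None of this requires (A3). For $u$ as above and $\phi\in D(A^*)$, \eqref{green} also gives
\begin{equation}\label{adj}
(\cA u,\phi)-(u,A^*\phi)=C_b\phi .
\end{equation}

For $s\in\rho(A)$ let $R(s)=(s-A)^{-1}$. For $b\in U$ let $D(s)b$ be the solution $u\in Z$ of $\cA u=su$ with $p=b$ on $\Gamma_0$. It equals $\tilde u-R(s)(s-\cA)\tilde u$, where $\tilde u=(\tilde b,0)$ and $\tilde b$ is a smooth extension of $b$. The transfer function from the actuator $b$ to the sensor $c$ is
\[
Y(s)[b,c]=C_cD(s)b .
\]
Part b) of the next lemma is a hidden regularity estimate of Rellich type, compare \cite{LLT}.

\begin{lemma}\label{basic}
Let $b,c\in U$ be supported in a compact set $\gamma'\subset\gamma$, and let $\re z\ge1$.

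\textbf{a)} We have $Y^\circ(z)[b,c]=Y^\circ(z)[c,b]$ and, for $f\in X$,
\[
C_cR^\circ(z)f=-(f,\Theta D^\circ(z)c),\qquad
\re z\,\|D^\circ(z)b\|^2\le|Y^\circ(z)[b,b]| .
\]

\textbf{b)} With a constant that is independent of $z$, $b$ and $c$,
\[
|Y^\circ(z)[b,c]|\lesssim|c|_0\left(|b|_0+|z|^{-1}|b|_1\right).
\]

\textbf{c)} For $s\in\rho(A)$ and $S'=S+z-s$ we have
\begin{align*}
R(s)&=(I+R(s)S')R^\circ(z)=R^\circ(z)(I+S'R(s)),\\
D(s)b&=(I+R(s)S')D^\circ(z)b,\\
Y(s)[b,c]&=Y^\circ(z)[b,c]-(S'D(s)b,\Theta D^\circ(z)c).
\end{align*}
\end{lemma}

\textbf{Proof:}
\textbf{a)} Apply \eqref{green} with $u'=D^\circ(z)c$, first to $u=D^\circ(z)b$ and then to $u=R^\circ(z)f$. The inequality follows from \eqref{energy}.

\textbf{b)} Let $u=(p,q)=D^\circ(z)b$. Then $\cL p=-zq$ and $\cL'\cL p=z^2p$. By (A1) we have $\|\nabla p\|\lesssim|z|\,\|u\|$, and $\cL'\cL$ is strongly elliptic. So $p$ is smooth up to $\gamma$.

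Choose $0\le\chi\in C_c^\infty(\gamma)$ with $\chi=1$ on $\gamma'$. Choose a smooth vector field $\xi$ that equals $\chi\nu$ on $\Gamma$ and vanishes near $\Gamma\setminus\gamma$. On $\gamma$ we write $\cL p=E(\nu)\partial_\nu p+T$, where $T$ contains only tangential derivatives of $b$. Integration by parts yields
\[
2\re(\cL'\cL p,\xi\cdot\nabla\bar p)
=\int_\Gamma\chi\left(|\cL p|^2-2\re\,\cL p\cdot\bar T\right)+O(\|\nabla p\|^2).
\]
Since $|\im z^2|\le2|z|\re z$, the left-hand side also equals
\[
\re(z^2)\int_\Omega\xi\cdot\nabla|p|^2+O\left(|z|\re z\,\|p\|\,\|\nabla p\|\right)
=O\left(|z|^2|b|_0^2+|z|^2\re z\,\|u\|^2\right).
\]
Let $\theta$ be the norm of $q$ in $L^2(\gamma')$. Using Young's inequality and dividing by $|z|^2$, we get
\[
\theta^2\lesssim|b|_0^2+|z|^{-2}|b|_1^2+\re z\,\|u\|^2 .
\]
By a), the last term is $O(\theta|b|_0)$. Hence $\theta\lesssim|b|_0+|z|^{-1}|b|_1$, which implies b).

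\textbf{c)} The first two lines follow from $s-\cA=z-\cA^\circ-S'$. This identity also gives $D(s)b=D^\circ(z)b+R^\circ(z)S'D(s)b$. Now apply $C_c$ and use a). \eop

We denote by $\oess$ the essential growth bound of the semigroup generated by $A$. It is the infimum of all $\omega$ for which $X$ is the direct sum of a finite-dimensional invariant subspace and a closed invariant subspace with growth bound less than $\omega$, see \cite[Section V.3]{EN}. For $\omega>\oess$, the spectrum of $A$ in
\[
\HH=\{s:\re s\ge\omega\}
\]
consists of finitely many eigenvalues of finite algebraic multiplicity. If none of them lies on $\partial\HH$, we surround them by small open discs with disjoint closures in the interior of $\HH$. We write $\HH'$ for $\HH$ without these discs.

The resolvent $R$ is bounded on $\HH'$. By Lemma~\ref{basic} with $z=s+1+|\omega|$, so are $D(s)b$, $C_cR(s)$ and $Y(s)[b,c]$ for fixed $b,c\in U$.

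\section{Definition and properties of the boundary layers}\label{seclayer}

For $b\in U$ we have $D^\circ(1)b=(h_b,-\cL h_b)$. Here $h_b$ is obtained from any $H^1$ extension of $b$ by $\cE$-orthogonal projection onto the complement of $V$. In particular,
\begin{equation}\label{harm}
\cE(h_b,v)=0\quad(v\in V),\qquad Y^\circ(1)[b,c]=\cE(h_b,h_c).
\end{equation}

Fix distinct points $x_1,\dots,x_N\in\gamma$ and put $\mu_j=\mu(x_j)$. Let $\varphi\in C_c^\infty(\R^d;\R^m)$ be supported in $|x|<1$ and equal to a fixed unit vector for $|x|\le\frac12$. For small $\varepsilon>0$ define
\begin{equation}\label{bump}
b_j^\varepsilon(x)=\alpha_j^\varepsilon\,\varepsilon^{1-d/2}\,\varphi\left(\frac{x-x_j}{\varepsilon}\right).
\end{equation}
The trace of this function belongs to $U$. We write $h_j=h_{b_j^\varepsilon}$, and choose $\alpha_j^\varepsilon>0$ such that $\cE(h_j,h_j)=1$.

The factors $\alpha_j^\varepsilon$ are bounded. Indeed, the trace theorem gives
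\[
1\gtrsim\int_\gamma\int_\gamma\frac{|b_j^\varepsilon(x)-b_j^\varepsilon(y)|^2}{|x-y|^d}
\gtrsim(\alpha_j^\varepsilon)^2\,\varepsilon^{2-d}\,\varepsilon^{2(d-1)}\,\varepsilon^{-d}=(\alpha_j^\varepsilon)^2 ,
\]
where we have restricted the integration to $|x-x_j|<\varepsilon/2$ and $\varepsilon<|y-x_j|<2\varepsilon$. This is the step that needs $d\ge2$. It follows that
\begin{equation}\label{scale}
|b_j^\varepsilon|_0\lesssim\varepsilon^{1/2},\qquad|b_j^\varepsilon|_1\lesssim\varepsilon^{-1/2}.
\end{equation}
The next lemma says that these profiles act as $N$ independent filters.

\begin{lemma}\label{layer}
\textbf{a)} We have $-\mu(x)\le\oess$ for all $x\in\gamma$.

\textbf{b)} Let $\omega>\oess$, with no eigenvalue of $A$ on $\partial\HH$, and fix $c\in U$. As $\varepsilon\to0$, uniformly for $s\in\HH'$,
\[
Y(s)[b_i^\varepsilon,b_j^\varepsilon]\to\frac{\delta_{ij}}{s+\mu_j},\qquad
Y(s)[b_j^\varepsilon,c]\to0,\qquad Y(s)[c,b_j^\varepsilon]\to0 .
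\]
\end{lemma}

\textbf{Proof:}
The functions \eqref{bump} tend weakly to zero in $H^1(\Omega)$, and so do their projections $h_j$. Hence $h_j\to0$ in $L^2(\Omega)$ and in $L^2(\Gamma)$, and $\|\cL h_j\|\to1$.

Let $\chi$ be smooth and vanish near $x_j$. For small $\varepsilon$ we can take $v=\chi^2h_j$ in \eqref{harm}. This gives $\|\chi\cL h_j\|^2\lesssim\|h_j\|\,\|\cL h_j\|\to0$, so $\cL h_j$ concentrates at $x_j$. For $w_j=D^\circ(1)b_j^\varepsilon=(h_j,-\cL h_j)$ we obtain
\begin{equation}\label{w1}
w_j\rightharpoonup0,\qquad\|w_j\|\to1,\qquad\cE(h_i,h_j)\to\delta_{ij},\qquad(w_i,\Theta w_j)\to-\delta_{ij}.
\end{equation}
In the rest of the proof, $o(1)$ refers to the norm of $X$. By the concentration and (A3),
\begin{equation}\label{w2}
Sw_j=-\mu_jw_j+(f_j,0)+o(1),\qquad f_j=-S_{12}\cL h_j\rightharpoonup0 .
\end{equation}

Since $V$ is compactly embedded in $L^2$, \eqref{LM} shows that $R^\circ(1)(f_j,0)\to0$. For the data $(f,g)=w_j$, the right-hand side of \eqref{LM} equals $2(h_j,v)+\int_{\Gamma_1}\kappa h_j\cdot v$ by \eqref{harm}. The corresponding solution $p$ thus tends to zero in $H^1$, which means that $R^\circ(1)w_j=w_j+o(1)$. With $S'=S+1-s$ we conclude that
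\[
(I-R^\circ(1)S')w_j=(s+\mu_j)w_j+o(1).
\]
By Lemma~\ref{basic}\,c), the inverse of $I-R^\circ(1)S'$ is $I+R(s)S'$. Therefore
\begin{equation}\label{w3}
D(s)b_j^\varepsilon=\frac{w_j}{s+\mu_j}+o(1),\qquad R(s)w_j=\frac{w_j}{s+\mu_j}+o(1),
\end{equation}
uniformly on compact subsets of $\rho(A)\setminus\{-\mu_j\}$.

\textbf{a)} Suppose that $-\mu_j>\oess$. The Riesz projection $\Pi_j$ for a small circle around $-\mu_j$ then has finite rank, possibly zero. Integrating \eqref{w3} over this circle gives $\Pi_jw_j=w_j+o(1)$, which contradicts \eqref{w1}. The point $x_j\in\gamma$ was arbitrary.

\textbf{b)} First let $s$ range over a compact subset of $\HH'$. We use the last formula of Lemma~\ref{basic}\,c) with $z=1$. By \eqref{w1}--\eqref{w3} and $(f_i,h_j)\to0$,
\[
Y(s)[b_i^\varepsilon,b_j^\varepsilon]\to\delta_{ij}\left(1+\frac{1-s-\mu_j}{s+\mu_j}\right)=\frac{\delta_{ij}}{s+\mu_j}.
\]
In the two mixed terms, the weakly null families $h_j$ and $w_j$ are tested against compact sets that do not depend on $\varepsilon$. So these terms tend to zero uniformly.

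For large $|s|$ we take $z=s+1+|\omega|$. Lemma~\ref{basic}\,a), b) and \eqref{scale} give
\[
|Y^\circ(z)[b_i^\varepsilon,b_j^\varepsilon]|+\|D^\circ(z)b_j^\varepsilon\|^2\lesssim\varepsilon+|z|^{-1},\qquad
|Y^\circ(z)[b_j^\varepsilon,c]|=|Y^\circ(z)[c,b_j^\varepsilon]|\lesssim\varepsilon^{1/2},
\]
and $\|D^\circ(z)c\|\lesssim1$. Since $R$ is bounded on $\HH'$, Lemma~\ref{basic}\,c) shows that all three transfer functions in b) are $O((\varepsilon+|z|^{-1})^{1/2})$ on $\HH'$. Hence the convergence is uniform on all of $\HH'$. \eop

\section{A necessary and sufficient condition for stabilizability by static feedback}\label{secmain}

The Hautus conditions for our system read as follows.
\begin{itemize}
\item[(H$_\omega$)] No eigenfunction $(p,q)$ of $A$ or of $A^*$ with an eigenvalue in $\re s\ge\omega$ satisfies $q_\nu=0$ on $\gamma$.
\end{itemize}

\begin{theorem}\label{main}
Let $d\ge2$, assume (A1)--(A3), and let $\omega>\oess$.

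\textbf{a)} There is a static feedback $K$ on $\gamma$ such that $A_K$ generates a strongly continuous semigroup on $X$ with growth bound less than $\omega$ if and only if (H$_\omega$) holds.

\textbf{b)} In that case, $K$ can be chosen with arbitrarily small norm as an operator on $L^2(\gamma)$.

\textbf{c)} Let $r$ be the largest geometric multiplicity of the eigenvalues of $A$ in $\re s\ge\omega$. Every $K$ as in a) has rank at least $r$. If $\mu$ is not constant on $\gamma$, the feedback in b) can be chosen with rank at most $2r$.
\end{theorem}

We begin with the necessary conditions. An eigenfunction of $A$ with $Kq_\nu=0$ is also an eigenfunction of $A_K$. This gives the condition on $A$ in (H$_\omega$), and also the lower bound in c). If $A^*\phi=\lambda\phi$ and $C_b\phi=0$ for all $b\in U$, then by \eqref{adj} $\phi$ annihilates the range of $\lambda-A_K$. This gives the condition on $A^*$.

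From now on we assume (H$_\omega$). We decrease $\omega$ slightly, so that still $\omega>\oess$, no new eigenvalue enters $\HH$, and none lies on $\partial\HH$. If $\HH$ contains no eigenvalue, we take $K=0$. Otherwise let $\Pi$ be the Riesz projection for the eigenvalues in $\HH$. In a real basis, the part of $A$ in $\Pi X$ is a real matrix $A_u$. The function $R_{\rm st}(s)=R(s)(I-\Pi)$ is holomorphic and bounded on $\HH$.

\subsection{A determinant criterion}

Let $e_1,\dots,e_\ell\in U$ be linearly independent. Put
\[
\bC u=(C_{e_i}u)_{i},\qquad\bD(s)v=\sum_jv_jD(s)e_j,\qquad\bY(s)=\bC\bD(s).
\]
Each real $\ell\times\ell$ matrix $\bK$ defines a static feedback on $\gamma$ by
\begin{equation}\label{loop}
p=\sum_jv_je_j\ \text{ on }\Gamma_0,\qquad v=\bK\bC u .
\end{equation}

By \eqref{adj} we have $\Pi\bD(s)=(s-A_u)^{-1}\bB$, where $(\bB v,\phi)=v\cdot\bC\phi$ for $\phi\in\Pi^*X$. Fix $s_0\in\rho(A)$. The function
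\[
\bD_{\rm st}(s):=(I-\Pi)\bD(s)=\big(I-\Pi+(s_0-s)R_{\rm st}(s)\big)\bD(s_0)
\]
is holomorphic on $\HH$ with values in $Z$. With $\bC_u=\bC|_{\Pi X}$ we thus have
\begin{equation}\label{split}
\bY(s)=\bC_u(s-A_u)^{-1}\bB+\bY_{\rm st}(s),
\end{equation}
where $\bY_{\rm st}=\bC\bD_{\rm st}$ is holomorphic and bounded on $\HH$. Define the holomorphic matrix function
\[
\bT(s)=\begin{pmatrix}s-A_u&-\bB\\-\bK\bC_u&I-\bK\bY_{\rm st}(s)\end{pmatrix},
\qquad\det\bT(s)=\det(s-A_u)\det(I-\bK\bY(s)).
\]

\begin{lemma}\label{det}
Assume that $\det\bT$ has no zero in $\HH$ and that $\inf_{\HH'}|\det(I-\bK\bY)|>0$. Then $A_K$ generates a strongly continuous semigroup with growth bound less than $\omega$.
\end{lemma}

\textbf{Proof:}
We use two known results on boundary control systems. Both are stated in the form that we need in \cite[Lemma 2.8 and Proposition 2.9]{FP}.
\begin{itemize}
\item An impedance passive system is well-posed if its transfer function is bounded on a vertical line in the open right half-plane \cite[Theorem 5.1]{St}. Well-posed means that, on bounded time intervals, the state and the $L^2$ norm of the output are bounded in terms of the initial state and the $L^2$ norm of the input.
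\item Let a well-posed system have the transfer function $\bY^\circ$, and let $(I-\bK\bY^\circ)^{-1}$ be bounded on some right half-plane. Then the output feedback $\bK$ yields the generator of a strongly continuous semigroup \cite{W}.
\end{itemize}
For $S=0$, the system with input $v$ and output $\bC u$ is impedance passive; this is inequality \eqref{energy}. By Lemma~\ref{basic}\,b) it is well-posed. Lemma~\ref{basic} with $z=s$ gives $\bY(s)-\bY^\circ(s)=O(1/\re s)$ for large $\re s$, so the second result applies. Adding the bounded operator $S$, we see that $A_K$ is a generator.

Let $s\in\HH$, and let $u\in Z$ have boundary values $\sum v_je_j$ on $\Gamma_0$. The equation $(s-\cA)u=f$ means
\[
(s-A)(u-\bD(s_0)v)=f+(s_0-s)\bD(s_0)v .
\]
Applying $\Pi$ and $I-\Pi$, we find that $(s-A_K)u=f$ is equivalent to
\begin{equation}\label{res}
(I-\Pi)u=R_{\rm st}(s)f+\bD_{\rm st}(s)v,\qquad
\bT(s)\begin{pmatrix}\Pi u\\v\end{pmatrix}=\begin{pmatrix}\Pi f\\ \bK\bC R_{\rm st}(s)f\end{pmatrix}.
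\end{equation}
Hence $\HH\subset\rho(A_K)$. On $\HH'$ we have
\[
(s-A_K)^{-1}=R+\bD(I-\bK\bY)^{-1}\bK\bC R ,
\]
and $R$, $\bD$, $(I-\bK\bY)^{-1}$ and $\bC R$ are bounded there. So the resolvent of $A_K$ is bounded on $\HH$. The claim follows from the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN}. \eop

\subsection{Construction of the feedback}

\textbf{Step 1: Profiles for the unstable modes.}
Consider the finitely many eigenspaces of $A$ and $A^*$ with eigenvalues in $\HH$. Each has dimension at most $r$. By (H$_\omega$), for each of them there are $c_1,\dots,c_r\in U$ such that $(C_{c_1},\dots,C_{c_r})$ is injective on it. Let $U_0$ be the span of all these profiles. For each eigenspace, injectivity holds outside the zero set of a nonzero polynomial on $U_0^r$. So one tuple $(c_1,\dots,c_r)$ works for all eigenspaces. It is linearly independent, since one eigenspace has dimension $r$.

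For this tuple we write \eqref{split} as
\[
P(s)=C_u(s-A_u)^{-1}B_u+P_{\rm st}(s).
\]
By the Hautus test, $(A_u,B_u)$ is controllable and $(C_u,A_u)$ is observable.

\medskip
\textbf{Step 2: A dynamic controller.}
This step is a standard observer design. Choose real matrices $F_1$, $F_2$ such that $A_1=A_u+B_uF_1$ and $A_2=A_u-F_2C_u$ have no eigenvalue in $\HH$. Put
\[
g_1(s)=F_1(s-A_1)^{-1}F_2,\qquad g_2(s)=-C_u(s-A_1)^{-1}F_2-P_{\rm st}(s)g_1(s).
\]
Then $I-g_2-Pg_1=I+C_u(s-A_u)^{-1}F_2$, and therefore
\[
\Phi:=\det(I-g_2-Pg_1)=\frac{\det(s-A_2)}{\det(s-A_u)},\qquad\delta:=\inf_{\HH'}|\Phi|>0 .
\]

The entries of $g_1$ and $g_2$ are holomorphic on $\HH$, real on the real axis, and tend to zero at infinity. For $\mu_0>-\omega$, the map $s\mapsto(s+\mu_0)^{-1}$ sends $\HH\cup\{\infty\}$ onto a closed disc with real centre. So these entries are uniform limits of real polynomials in $(s+\mu_0)^{-1}$ without constant term. Since $P$ is bounded on $\HH'$, there are real matrices $F\in\R^{N\times N}$, $G$, $H_1$, $H_2$ such that $F$ has no eigenvalue in $\HH$ and the functions $\tilde g_i=H_i(s-F)^{-1}G$ satisfy
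\begin{equation}\label{approx}
|\det(I-\tilde g_2-P\tilde g_1)-\Phi|\le\delta/4\quad\text{on }\HH' .
\end{equation}
Choose distinct points $x_1,\dots,x_N\in\gamma$ and put $\Lambda=\diag(\mu(x_j))$. By Lemma~\ref{layer}\,a), $-\Lambda$ has no eigenvalue in $\HH$.

If $\mu$ is not constant on $\gamma$, we can achieve $F=-\Lambda$. In this case $\mu(\gamma)$ contains an open interval $J$, and we take $\mu_0\in J$. Each power $(s+\mu_0)^{-k}$ is, up to sign, a uniform limit on $\HH$ of divided differences of the functions $(s+\mu')^{-1}$, $\mu'\in J$. Hence the $2r\times r$ matrix $\binom{g_1}{g_2}$ is approximated by finite sums $\sum_j\rho_j/(s+\mu_j)$, with real matrices $\rho_j$ of rank one and $\mu_j\in J$. After a small perturbation the $\mu_j$ are distinct. Such a sum has a realization with $F=-\diag(\mu_j)$, and we pick $x_j$ with $\mu(x_j)=\mu_j$.

\medskip
\textbf{Step 3: The boundary layers replace the controller state.}
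We use the profiles $c_1,\dots,c_r,b_1^\varepsilon,\dots,b_N^\varepsilon$. By \eqref{harm}, \eqref{w1} and $h_j\rightharpoonup0$, their Gram matrix for the form $Y^\circ(1)$ has a positive definite limit. So they are linearly independent for small $\varepsilon$. By Lemma~\ref{layer}\,b), their transfer matrix satisfies
\begin{equation}\label{limit}
\bY_\varepsilon\to\bY_0:=\begin{pmatrix}P&0\\0&(s+\Lambda)^{-1}\end{pmatrix}\quad\text{uniformly on }\HH' .
\end{equation}
We take the gain matrix
\begin{equation}\label{gain}
\bK=\begin{pmatrix}0&H_1\\G&F+\Lambda+GH_2\end{pmatrix},
\end{equation}
which does not depend on $\varepsilon$.

Let $\vartheta(s)=\det(s+\Lambda)/\det(s-F)$. Both $\vartheta$ and $1/\vartheta$ are holomorphic and bounded on $\HH$. Taking a Schur complement, we find
\[
\vartheta\det(I-\bK\bY_0)=\frac{\det(s-F-GH_2-GPH_1)}{\det(s-F)}=\det(I-\tilde g_2-P\tilde g_1).
\]
By \eqref{approx} and \eqref{limit}, for all small $\varepsilon$,
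\begin{equation}\label{rouche}
|\vartheta\det(I-\bK\bY_\varepsilon)-\Phi|\le\delta/2\le|\Phi|/2\quad\text{on }\HH' .
\end{equation}
Thus $\det(I-\bK\bY_\varepsilon)$ is bounded away from zero on $\HH'$. On the boundary of each removed disc, \eqref{rouche} gives
\[
|\vartheta\det\bT-\det(s-A_2)|<|\det(s-A_2)| .
\]
By Rouch\'e's theorem, $\det\bT$ has no zero in these discs either. Lemma~\ref{det} now proves a).

The upper left block of \eqref{gain} vanishes. So every term in the kernel of $K$ contains a factor $b_j^\varepsilon$. By \eqref{scale}, the norm of $K$ on $L^2(\gamma)$ is $O(\varepsilon^{1/2})$, which proves b). Finally, if $F=-\Lambda$, then
\[
\bK=\begin{pmatrix}I&0\\0&G\end{pmatrix}\begin{pmatrix}0&H_1\\I&H_2\end{pmatrix}
\]
has rank at most $2r$. This proves c) and completes the proof of Theorem~\ref{main}. \eop

\section{The example of Bastin and Coron continued: Domains of arbitrary size}\label{secex}

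We apply Theorem~\ref{main} to \eqref{ac}, so that $\cL=\nabla$ and $q_\nu=q\cdot\nu$. We assume that
\begin{equation}\label{coef}
a\in L^\infty(\Omega),\qquad\mu\text{ is Lipschitz and positive on }\overline\Omega,\qquad a\le\mu,
\end{equation}
and that one of the following holds.
\begin{itemize}
\item[(G1)] $\operatorname{ess\,sup}(a-\mu)<0$.
\item[(G2)] $\Gamma$ is of class $C^\infty$, $\operatorname{ess\,inf}_{\Gamma_1}\kappa>0$, and there is $x_*\in\R^d$ with $(x-x_*)\cdot\nu(x)<0$ on $\overline{\Gamma_0}$.
\end{itemize}
There is no restriction on the size of $\mu$ or of $\Omega$. The last condition in (G2) holds if $\Gamma_0$ is empty. It also holds if $\Gamma_0$ is a small neighbourhood of any point $x_0\in\Gamma$, with $x_*=x_0+\nu(x_0)$.

\subsection{The essential growth bound and the Hautus conditions}

We first construct test functions by a stationary version of the Hilbert uniqueness method \cite{Li}. The additional regularity of the controls given by this method is known in the time domain, see \cite{EZ}.

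\begin{lemma}\label{hum}
Assume (G2). For $\eta\ge1$ and $f\in L^2(\Omega)$ there is $v\in H^2(\Omega)\cap V$ with $-\Delta v-\eta^2v=f$ and
\[
\|\nabla v\|+\eta\|v\|+\eta|v|_0+|\partial_\nu v|_0\lesssim\|f\| ,
\]
where the constant does not depend on $\eta$.
\end{lemma}

\textbf{Proof:}
We may assume that all functions are real. Put $\cH=-\Delta-\eta^2$ and $W=H^2\cap H_0^1(\Omega)$. For $\psi\in H^2(\Omega)$, the multiplier $\xi\cdot\nabla\psi$ with $\xi=\nu$ on $\Gamma$ gives
\begin{equation}\label{upper}
|\partial_\nu\psi|_0\lesssim|\psi|_1+\eta|\psi|_0+\|\nabla\psi\|+\eta\|\psi\|+\|\cH\psi\| .
\end{equation}
For $\psi\in W$ we also have Rellich's identity
\[
\big(\cH\psi,\,2(x-x_*)\cdot\nabla\psi+(d-1)\psi\big)=\|\nabla\psi\|^2+\eta^2\|\psi\|^2-\int_\Gamma(x-x_*)\cdot\nu\,|\partial_\nu\psi|^2 .
\]
Choose $\chi\in C^\infty(\Gamma)$ with $\chi=0$ on $\Gamma_0$ and $\chi=1$ where $(x-x_*)\cdot\nu\ge0$. Then
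\begin{equation}\label{lower}
\|\nabla\psi\|+\eta\|\psi\|\lesssim\|\cH\psi\|+|\chi\partial_\nu\psi|_0\qquad(\psi\in W).
\end{equation}
For fixed $\eta$, the right-hand side is thus an equivalent norm on $W$. Hence there is $\zeta\in W$ with
\[
(\cH\zeta,\cH\psi)+\int_\Gamma\chi^2\,\partial_\nu\zeta\,\partial_\nu\psi=(f,\psi)\qquad(\psi\in W).
\]

This says that $v=\cH\zeta$ solves $\cH v=f$ with the boundary values $g=\chi^2\partial_\nu\zeta\in H^{1/2}(\Gamma)$, in the sense of transposition. Elliptic regularity gives successively $v\in H^1$, $\zeta\in H^3$, $g\in H^{3/2}$ and $v\in H^2$. Taking $\psi=\zeta$ and using \eqref{lower}, we get
\[
\|v\|+|g|_0+\|\nabla\zeta\|+\eta\|\zeta\|\lesssim\eta^{-1}\|f\|,\qquad
\|\zeta\|_{H^2}\lesssim\|v\|+\eta^2\|\zeta\|\lesssim\|f\| .
\]

Now let $\xi$ be a smooth vector field that is tangent to $\Gamma$. Then $\psi=\xi\cdot\nabla\zeta$ belongs to $W$, and $\|\cH\psi\|\lesssim\|\nabla v\|+\|f\|$. By \eqref{upper}, the same bound holds for $|\partial_\nu\psi|_0$. Using finitely many such fields we obtain $|g|_1\lesssim\|\nabla v\|+\|f\|$. Then \eqref{upper} applied to $v$ gives $|\partial_\nu v|_0\lesssim\|\nabla v\|+\|f\|$. Finally,
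\[
\|\nabla v\|^2=\eta^2\|v\|^2+(f,v)+\int_\Gamma g\,\partial_\nu v\lesssim\|f\|\left(\|f\|+\|\nabla v\|\right),
\]
so $\|\nabla v\|\lesssim\|f\|$. \eop

\begin{lemma}\label{ess}
Consider \eqref{ac}, \eqref{rb} with $K=0$. Assume (A2), \eqref{coef}, and (G1) or (G2).

\textbf{a)} We have $\oess<0$.

\textbf{b)} No eigenfunction of $A$ or $A^*$ with an eigenvalue in $\re s\ge0$ satisfies $p=q_\nu=0$ on a nonempty relatively open subset of $\Gamma$.
\end{lemma}

\textbf{Proof:}
\textbf{a)} Let $\re s>-\min\mu$. We test the first equation of $(s-A)u=(f,g)$ with $(s+\mu)v$. The system is then equivalent to $q=(g-\nabla p)/(s+\mu)$, $p\in V$, and
\begin{equation}\label{weak}
(\nabla p,\nabla v)+\big((s+\mu)(s-a)p,v\big)+\int_{\Gamma_1}(s+\mu)\kappa pv
=\big((s+\mu)f+q\cdot\nabla\mu,v\big)+(g,\nabla v)
\end{equation}
for all $v\in V$. As a problem for $p$, this is a compact perturbation of a coercive problem, and it depends holomorphically on $s$. By the analytic Fredholm theorem, the spectrum of $A$ in $\re s>-\min\mu$ consists of isolated eigenvalues of finite algebraic multiplicity.

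It suffices to bound $R(s)$ for $\re s\ge0$ and large $|s|$. We can then split off the finitely many eigenvalues in $\re s\geq0$ and apply the Gearhart--Pr\"uss theorem to the rest. The bound is clear for $\re s\ge\|S\|_\infty+1$. If it fails, then after complex conjugation if necessary there is a sequence with
\[
s=\sigma+i\eta,\qquad0\le\sigma\le\|S\|_\infty+1,\qquad\eta\to\infty,\qquad\|u\|=1,\qquad(f,g)\to0 .
\]
Along this sequence,
\[
\eta^{-1}\|\nabla p\|=\|q\|+o(1),\qquad(s+\mu)(s-a)=-\eta^2+i\eta(2\sigma+\mu-a)+O(1).
\]
For $v=\bar p$, the right-hand side of \eqref{weak} is $o(\eta)$. The imaginary part gives
\begin{equation}\label{diss}
\int_\Omega(2\sigma+\mu-a)|p|^2+\int_{\Gamma_1}\kappa|p|^2\to0 .
\end{equation}
The real part, divided by $\eta^2$, gives $\|q\|^2-\|p\|^2\to0$. Hence $\|p\|^2\to\frac12$. Under (G1) this contradicts \eqref{diss}.

Under (G2), \eqref{diss} implies $|p|_0\to0$ and $\|(2\sigma+\mu-a)p\|\to0$. We insert in \eqref{weak} the function $v$ that Lemma~\ref{hum} provides for the right-hand side $\bar p$. Its bounds show that $(\nabla p,\nabla v)-\eta^2(p,v)\to0$. On the other hand,
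\[
(\nabla p,\nabla v)-\eta^2(p,v)=\|p\|^2+\int_\Gamma p\,\partial_\nu v\to\tfrac12 .
\]
This is again a contradiction.

\textbf{b)} Here $A^*=\Theta A\Theta$, so it is enough to consider $A$. We extend $p$ and $q$ by zero across the given part of $\Gamma$. The extension of $p$ is locally in $H^2$ and satisfies $|\Delta p|\lesssim|p|+|\nabla p|$. By unique continuation \cite{Ar}, $p=0$. Hence also $q=0$. \eop

\subsection{The limit for pointwise feedback and its removal}

We call \eqref{rb} with $K=0$ a \emph{pointwise dissipative feedback}. Here $\Gamma_0$ and $\kappa$ can be chosen freely subject to (A2). In characteristic variables these are laws $p-q_\nu=k(x)(p+q_\nu)$ with $|k|\le1$. Let $\lambda_1(\Omega)$ be the first eigenvalue of the Dirichlet Laplacian.

\begin{proposition}\label{local}
\textbf{a)} Assume \eqref{coef}. If some real $v\in H_0^1(\Omega)\setminus\{0\}$ satisfies $\int_\Omega\mu^{-1}|\nabla v|^2\le\int_\Omega av^2$, then no pointwise dissipative feedback makes \eqref{ac} exponentially stable.

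\textbf{b)} Let $\Gamma$ be smooth and $a=\mu=M$. There is an exponentially stabilizing pointwise dissipative feedback if and only if $M^2<\lambda_1(\Omega)$.
\end{proposition}

\textbf{Proof:}
\textbf{a)} For $s\ge0$ let $\beta(s)$ be the minimum of
\[
\int_\Omega\left(\frac{|\nabla v|^2}{s+\mu}+(s-a)v^2\right)+\int_{\Gamma_1}\kappa v^2
\]
over all real $v\in V$ with $\|v\|=1$. The function $\beta$ is continuous, $\beta(0)\le0$, and $\beta(s)>0$ for large $s$. At a zero $s\ge0$ of $\beta$, a minimizer $p$ gives the eigenfunction $(p,-\nabla p/(s+\mu))$ with eigenvalue $s$.

\textbf{b)} Necessity follows from a). Let $M^2<\lambda_1(\Omega)$, and take $\Gamma_0=\emptyset$ and a constant $\kappa$. The first Robin eigenvalue tends to $\lambda_1(\Omega)$ as the Robin parameter tends to infinity. So $\beta(0)>0$ for large $\kappa$. For an eigenfunction with $\re s\ge0$ and $\|p\|=1$, equation \eqref{weak} gives
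\[
s^2+\kappa|p|_0^2\,s+\left(\|\nabla p\|^2-M^2+M\kappa|p|_0^2\right)=0 .
\]
The bracket is positive, so $\re s\ge0$ forces $|p|_0=0$. Then also $q_\nu=0$ on $\Gamma$, which Lemma~\ref{ess}\,b) excludes. Since $\oess<0$, the system is exponentially stable. \eop

For an interval $\lambda_1=\pi^2/L^2$, so b) is the counterpart of the condition $ML<\pi$. However, Proposition~\ref{oned} has no counterpart. By Lemma~\ref{ess} we can apply Theorem~\ref{main} with $\omega=0$, and we arrive at the following result.

\begin{theorem}\label{example}
Let $d\ge2$. Assume (A2), \eqref{coef}, and (G1) or (G2). Let $\gamma\subset\Gamma_0$ be nonempty, relatively open, connected and smooth. Then there is a static feedback $K$ on $\gamma$, of finite rank and of arbitrarily small norm on $L^2(\gamma)$, such that \eqref{ac}, \eqref{rb} is exponentially stable in $L^2(\Omega)^{1+d}$.

In particular, let $\Omega$ be any smooth bounded domain, let $a=\mu=M>0$ be arbitrary, and let $\gamma$ be a sufficiently small connected open neighbourhood in $\Gamma$ of any boundary point. Then the example of Bastin and Coron is exponentially stabilized by
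\[
q\cdot\nu=p\ \text{ on }\Gamma\setminus\gamma,\qquad
p(t,x)=\int_\gamma k(x,y)\,(q\cdot\nu)(t,y)\,dy\ \text{ on }\gamma,
\]
with a suitable real kernel $k\in C_c^\infty(\gamma\times\gamma)$ of finite rank.
\end{theorem}

\begin{remark}
Case (G1) covers a pipe $(0,L)\times\Sigma$ with Lipschitz cross-section $\Sigma$ and constants $0<a<\mu$. Here $\Gamma_0$ consists of the two ends, and $\kappa=0$ on the wall. If $a\mu L^2\ge\pi^2$, no pointwise dissipative feedback at the ends stabilizes it: take $v=\sin(\pi x_1/L)$ in the proof of Proposition~\ref{local}\,a). Yet a static feedback at one end stabilizes the pipe, however long and thin it is.
\end{remark}

\section{The influence of a small time delay}\label{secdelay}

Stabilizing boundary feedback for hyperbolic equations can be destroyed by arbitrarily small delays \cite{Da}. This does not happen for a delay in the feedback $K$. We keep the condition on $\Gamma_1$ without delay, and replace the second equation in \eqref{loop} by
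\begin{equation}\label{delay}
v(t)=v_0(t)\quad(0<t<\tau),\qquad v(t)=\bK\bC u(t-\tau)\quad(t>\tau),
\end{equation}
where $v_0\in L^2(0,\tau)^\ell$ is given. The open loop system is a bounded perturbation of a well-posed system, so it is well-posed. Hence the method of steps gives a unique solution for each initial state $u_0\in X$.

\begin{proposition}\label{robust}
Assume the hypotheses of Theorem~\ref{main} and (H$_\omega$), and use the feedback constructed in Section~\ref{secmain}. There are $\varepsilon_0,\tau_0>0$ and $\omega'<\omega$ such that for all $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le\tau_0$ the solutions with \eqref{delay} satisfy
\[
\|u(t)\|\lesssim e^{\omega't}\left(\|u_0\|+\|v_0\|_{L^2(0,\tau)}\right).
\]
The constant may depend on $\varepsilon$ and $\tau$.
\end{proposition}

\textbf{Proof:}
Let $\omega'$ be the decreased value that defines $\HH$ in Section~\ref{secmain}. Up to a term $O(1/|s|)$, the matrix $\bK\bY_0$ is bounded and strictly block triangular. So $\det(I-e^{-s\tau}\bK\bY_0)\to1$ as $|s|\to\infty$ in $\HH'$, uniformly for $\tau\in[0,1]$. With \eqref{limit} it follows that
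\[
\det(I-e^{-s\tau}\bK\bY_\varepsilon)\to\det(I-\bK\bY_0)\quad\text{uniformly on }\HH'\text{ as }(\varepsilon,\tau)\to0 .
\]
Hence, for small $\varepsilon$ and $\tau$, \eqref{rouche} remains true with $e^{-s\tau}\bK$ in place of $\bK$. As in Step~3, the corresponding matrix $\bT_\tau(s)$ is invertible on $\HH$. Its inverse is bounded, and the first block column of the inverse is $O(1/|s|)$.

Following \eqref{res}, define
\[
\begin{pmatrix}\hat y\\ \hat v\end{pmatrix}
=\bT_\tau(s)^{-1}\begin{pmatrix}\Pi u_0\\e^{-s\tau}\bK\bC R_{\rm st}(s)u_0+\hat v_0(s)\end{pmatrix},
\]
where $\hat v_0$ is the Laplace transform of $v_0$. The part of the system in $(I-\Pi)X$ is well-posed and has growth bound less than $\omega'$. So $\bC R_{\rm st}u_0$ belongs to the Hardy space $H^2(\HH)$, see \cite[Chapter 4]{TW}, and so do $\hat y$ and $\hat v$. By the Paley--Wiener theorem they are the Laplace transforms of functions with $e^{-\omega't}(y,v)\in L^2(0,\infty)$, with norms bounded in terms of the data.

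The open loop solution $u$ with this input $v$ satisfies \eqref{delay} and $\Pi u=y$. The estimate for $\Pi u$ follows from $y'=A_uy+\bB v$. The estimate for $(I-\Pi)u$ follows from the well-posedness and the growth bound of that part. \eop

\section{Conclusions}

For linear systems of wave type in dimension $d\ge2$ that satisfy (A1)--(A3), the Hautus conditions alone decide whether static boundary feedback can achieve a rate above the essential growth bound. The example of Bastin and Coron has a limit of stabilizability on an interval, and it has one on a domain if the feedback is pointwise and dissipative. With nonlocal static feedback on a smooth domain it has none.

Our method does not lower the essential growth bound. In particular, Theorem~\ref{example} does not cover $a>\mu$, where high frequency waves are amplified. We also have no estimate for the width $\varepsilon$ of the profiles, which we expect to be very small for large domains. Such an estimate and an extension to quasilinear systems remain open.

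\end{document}
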